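# Projective Pre-conditioning of a Homogeneous Linear System in $2m+1$ Newton Steps of Suitable Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine, to within a factor of about two, how many Newton steps of unrestricted length are needed to pre-condition a homogeneous linear system $F:\ Ax=0,\ x\ge 0,\ x\neq 0$ with $m$ equations. We assume that $F$ has a positive solution, so that the projective pre-conditioners of Belloni and Freund form the interior of a polytope $P\subset\mathbb{R}^m$. We show that from every interior point of $P$, at most $2m+1$ Newton steps for the logarithmic barrier, with suitable positive lengths and strictly feasible iterates, reach the analytic center exactly and thereby solve $F$. The bound needs no nondegeneracy assumption and involves neither a condition number nor the number of inequalities. It also holds for reaching any point on the central path of any linear program over a polytope. From almost every starting point $m+1$ steps reach any prescribed interior point, and $m$ steps can be necessary. In contrast, methods that follow central paths within neighborhoods of data-independent width can need exponentially many line segments to find a good pre-conditioner, even if they re-normalize and restart at will. Our step lengths are constructed from the point to be reached and need not decrease the barrier. The upper bounds are therefore diameter bounds, and do not give a strongly polynomial algorithm.

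## 1. Introduction

We are concerned with the number of Newton steps needed to pre-condition and solve the homogeneous feasibility problem

$$F:\quad Ax=0,\qquad x\in\mathbb{R}^n_+\setminus\{0\},\tag{1}$$

where $A\in\mathbb{R}^{m\times n}$.

Belloni and Freund [5] normalize $F$ by an equation $\bar s^Tx=1$ with $\bar s>0$. They observe that each interior point $\hat v$ of

$$P:=\{v\in\mathbb{R}^m:\ \bar s-A^Tv\ge 0\}\tag{2}$$

gives a projectively equivalent normalization $\hat s=\bar s-A^T\hat v$. The re-normalized system can be solved in $O(\sqrt n\ln(n/\mathrm{sym}(\hat v,P)))$ Newton steps, where $\mathrm{sym}$ is Minkowski's measure of symmetry. When $F$ has a positive solution, some $\hat v$ has symmetry at least $1/m$. The iteration count is then strongly polynomial once such a point has been reached. Can it be reached by re-normalizing repeatedly, with a strongly polynomial number of Newton steps?

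Existing results suggest not. The standard bounds for Newton's method depend on a condition number. Methods that weaken or remove this dependence use different search directions, and their worst-case bounds depend on $A$ [12] or are exponential in $n$ [2]. Allamigeon, Benchimol, Gaubert, and Joswig [1] proved that following the central path can require exponentially many iterations, and Allamigeon, Gaubert, and Vandame [3] extended this to all self-concordant barriers. These lower bounds assume that the trajectory stays in a neighborhood of the central path.

We show that the answer is nevertheless yes, with the ordinary Newton direction. After some preliminaries in Section 2, we state in Section 3 that $2m+1$ steps of suitable length lead from any interior point of any polytope to the exact minimizer of the logarithmic barrier, with or without a linear term (Theorem 1). From almost every point, $m+1$ steps lead to any interior point (Theorem 2). The construction uses $m$ steps to approach a vertex from a chosen direction, and one more to leave in that direction. In Section 4 we treat the exceptional starting points by proving that the set of reachable points is always Zariski dense in an affine subspace. In Section 5 we show that restarting the central path after re-normalization does not escape the exponential lower bound (Theorem 3). Section 6 discusses limitations and open questions.

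Theorem 1 plays the role for Newton's method that a linear bound on the diameter of polytopes would play for the simplex method: it says that a short run exists, but not how to find it without knowing the answer. A strongly polynomial bound of this kind for circuit steps was recently proved by Natura [10]. For gradient descent on a convex quadratic, finite termination with suitable step lengths is classical; see Young [13]. The closest earlier work in technique is that of Megiddo and Shub [9], who extended interior-point direction fields to the boundary, analyzed them near vertices, and used this to exhibit long trajectories. Lemma 1 below is a result of their type, which we use to construct short ones.

### 1.1. Notation

The columns of $A$ are $a_1,\dots,a_n$, and $s_i(v):=\bar s_i-a_i^Tv$. For $s>0$, the vector $1/s$ has entries $1/s_i$. We write $\mathrm{ri}\,G$ and $\mathrm{aff}\,G$ for the relative interior and affine hull of $G$, and

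$$\mathrm{sym}(v,P):=\max\{t:\ v-t(y-v)\in P\ \text{ for all }y\in P\}.$$

## 2. Re-normalization, Newton Steps, and Faces

**Assumption 1.** *$\mathrm{rank}\,A=m$, and $F$ has a solution $x>0$.*

By Stiemke's theorem of the alternative, Assumption 1 says exactly that $P$ is bounded. Every polytope has the form (2) in suitable coordinates on its affine hull. Redundant inequalities and degenerate vertices are allowed.

### 2.1. Newton Sequences

For $c\in\mathbb{R}^m$ let

$$f(v):=c^Tv-\sum_{i=1}^n\ln s_i(v).$$

The Hessian $H(v)$ of $f$ is positive definite, $\nabla f$ is a diffeomorphism of $\mathrm{int}\,P$ onto $\mathbb{R}^m$, and $f$ has a unique minimizer $v^*$. The Newton direction $d(v):=-H(v)^{-1}\nabla f(v)$ is the unique solution $d$ of

$$c+\sum_{i=1}^n\frac{s_i(v)+a_i^Td}{s_i(v)^2}\,a_i=0.\tag{3}$$

It is a rational function of $v$ whose denominator does not vanish on $\mathrm{int}\,P$. A *Newton sequence* is a sequence of points of $\mathrm{int}\,P$ satisfying

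$$v^{k+1}=v^k+\alpha_k\,d(v^k),\qquad \alpha_k>0 .$$

When $c=b/\mu$, the point $v^*$ is the central point with parameter $\mu$ of the linear program $\min\{b^Tv: v\in P\}$. When $c=0$, it is the analytic center of $P$, and a Newton sequence is a run of the analytic center approach of [5, Sections 4.1.1 and 7.2]. For the relation of this direction to Karmarkar's projective direction, see [4].

*Remark 1.* Let $\hat v\in\mathrm{int}\,P$, $\hat s:=s(\hat v)$, and $H_{\hat s}:=\{Ax: x\ge0,\ \hat s^Tx=1\}$. We use the following facts.

(i) $\mathrm{sym}(0,H_{\hat s})=\mathrm{sym}(\hat v,P)$ [5, Theorem 3].

(ii) Some $\hat v$ has $\mathrm{sym}(\hat v,P)\ge 1/m$; see [6].

### 2.2. The Newton Direction Near a Face

For a nonempty face $G$ of $P$, possibly $P$ itself, let $J(G)$ be the set of indices $i$ for which $s_i$ vanishes on $G$. The subspace parallel to $G$ is $L(G):=\{p: a_i^Tp=0,\ i\in J(G)\}$. Define on $\mathrm{ri}\,G$

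$$f_G(y):=c^Ty-\sum_{i\notin J(G)}\ln s_i(y),$$

and let $d_G(y)\in L(G)$ be the Newton direction of $f_G$. The pair $(G,f_G)$ is of the same form as $(P,f)$.

**Lemma 1.** *Let $G$ be a face of $P$. Consider pairs $(y,u)$ with $y\in\mathrm{ri}\,G$ and $a_i^Tu<0$ for all $i\in J(G)$. There are rational maps $p(y,u,\varepsilon)\in L(G)$ and $q(y,u,\varepsilon)\in L(G)^\perp$, smooth near each such $(y,u,0)$, for which*

$$d(y+\varepsilon u)=p+\varepsilon u+\varepsilon^2q\quad\text{for small }\varepsilon>0,\qquad p(y,u,0)=d_G(y).$$

*Proof.* Write $J=J(G)$ and $L=L(G)$. Substitute $v=y+\varepsilon u$ and $d=p+\varepsilon u+\varepsilon^2q$ in (3). Since $s_i(v)=-\varepsilon a_i^Tu$ for $i\in J$, we obtain

$$c+\sum_{i\in J}\frac{a_i^Tq}{(a_i^Tu)^2}\,a_i+\sum_{i\notin J}\frac{s_i(y)+a_i^Tp+\varepsilon^2a_i^Tq}{s_i(y+\varepsilon u)^2}\,a_i=0.\tag{4}$$

This is a square linear system in $(p,q)\in L\times L^\perp$, and its coefficients are smooth at $\varepsilon=0$. There, its projection onto $L$ is the Newton equation of $f_G$, whose unique solution is $p=d_G(y)$. Its projection onto $L^\perp$ then determines $q$ uniquely, because the $a_i$ with $i\in J$ span $L^\perp$. Thus (4) is nonsingular at $\varepsilon=0$, and Cramer's rule completes the proof. □

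To first order, then, a step of length $\alpha$ multiplies the displacement transverse to the face by $1+\alpha$ without changing its direction.

## 3. Bounds on the Number of Newton Steps

Our main result is the following.

**Theorem 1.** *Under Assumption 1, for every $c\in\mathbb{R}^m$ and every $v^0\in\mathrm{int}\,P$, there is a Newton sequence of at most $2m+1$ steps from $v^0$ to the minimizer $v^*$ of $f$.*

In particular, any point of any central path over a polytope can be reached from any interior point in $2m+1$ Newton steps, however tortuous the path may be.

For almost every starting point, fewer steps suffice and the end point can be chosen freely. Here we also allow each step its own linear term.

**Theorem 2.** *Under Assumption 1, let $c^0,\dots,c^m\in\mathbb{R}^m$ be given, and let step $k$ use $c=c^k$. There is a nonzero polynomial $h$ with the following property. For all $v^0,\hat v\in\mathrm{int}\,P$ with $h(v^0)\ne0$, some Newton sequence from $v^0$ has $v^{m+1}=\hat v$.*

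We prove Theorem 2 in Section 3.1 and Theorem 1 in Section 4. For pre-conditioning they give:

**Corollary 1.** *Under Assumption 1, let $c=0$. From every starting point, at most $2m+1$ Newton steps of suitable length reach a normalization $\hat s$ such that $x=1/\hat s$ solves $F$ and $\mathrm{sym}(0,H_{\hat s})\ge 1/(n-1)$. From almost every starting point, $m+1$ such steps reach a normalization with $\mathrm{sym}(0,H_{\hat s})\ge1/m$.*

*Proof.* For $\hat s=s(v^*)$ we have $A(1/\hat s)=\nabla f(v^*)=0$. Hence $\sum_i s_i(y)/\hat s_i=n$ for all $y\in P$. Thus $s(y)\le n\hat s$, which gives $\mathrm{sym}(v^*,P)\ge1/(n-1)$. Now apply Theorems 1 and 2 and Remark 1. □

Theorem 2 is optimal to within one step, even if we ask only for a point of moderate symmetry.

**Proposition 1.** *Let $\sigma\in(0,1]$, $c=0$, and $P=[0,1]^m$. There is a nonempty open set of starting points from which every Newton sequence of fewer than $m$ steps ends at a point of symmetry less than $\sigma$.*

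*Proof.* Here

$$\frac{d_i(v)}{v_i}=\frac{(1-v_i)(1-2v_i)}{1-2v_i+2v_i^2},$$

which lies in $[\frac12,1]$ when $v_i\le\frac14$. Let $\theta=\sigma2^{-m-1}$, and start at any interior point with $v_1<\theta$ and $v_{i+1}<\theta v_i$ for $i<m$. We claim that after $k\le m-1$ steps,

$$v_{k+1}<2^k\theta\qquad\text{and}\qquad v_{i+1}<2^k\theta\, v_i\quad(k<i<m).$$

If this holds after $k$ steps, the next step multiplies each $v_i$ with $i>k$ by a factor in $[1+\alpha/2,\,1+\alpha]$. The ratios $v_{i+1}/v_i$ therefore at most double. Since $v_{k+1}$ stays below 1, the claim follows for $k+1$. Thus some coordinate is below $\sigma/4$, and $\mathrm{sym}(v,P)\le v_i/(1-v_i)$ for every $i$. □

### 3.1. Proof of Theorem 2

Define the *boundary walk* from $v^0$ as follows. Put $y^0=v^0$ and $G_0=P$. Given $y^k\in\mathrm{ri}\,G_k$, form $d_{G_k}(y^k)$ using $c^k$. If this direction is nonzero, let

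$$y^{k+1}=y^k+\beta_k\,d_{G_k}(y^k),\qquad\beta_k>0,$$

be the last point of the ray in $G_k$. Let $G_{k+1}$ be the face having $y^{k+1}$ in its relative interior. We call $v^0$ *regular* if the walk makes $m$ steps and $\dim G_k=m-k$ for every $k$. In that case $y^m$ is a vertex.

Theorem 2 follows immediately from two lemmas.

**Lemma 2.** *There is a nonzero polynomial $h$ such that every $v^0\in\mathrm{int}\,P$ with $h(v^0)\neq0$ is regular.*

**Lemma 3.** *Let $v^0$ be regular and let $\hat v\in\mathrm{int}\,P$. There are Newton sequences from $v^0$ with $v^{m+1}=\hat v$ and with $v^1,\dots,v^m$ arbitrarily close to $y^1,\dots,y^m$.*

**Proof of Lemma 2:** We use induction on $m$, the case $m=0$ being trivial. Put $\delta_i(v):=-a_i^Td(v)/s_i(v)$, using $c^0$, so that

$$s_i(v+\alpha d(v))=s_i(v)\,(1+\alpha\delta_i(v)).$$

For each facet choose one index that defines it. Let $G$ be a facet with index $i$, let $j$ be the index of another facet, and let $y^*$ minimize $f_G$. Fix $u$ pointing from $G$ into $P$. By Lemma 1, as $\varepsilon\downarrow0$,

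$$\delta_i(y+\varepsilon u)\to1\quad\text{for all } y\in\mathrm{ri}\,G,\qquad\qquad\delta_j(y^*+\varepsilon u)\to0 .$$

Thus $\delta_i$ and $\delta_i-\delta_j$ are nonzero rational functions.

The Newton line through $v$ meets $\mathrm{aff}\,G$ at $E_G(v):=v-d(v)/\delta_i(v)$. Let $h_G$ be the nonzero polynomial on $\mathrm{aff}\,G$ that the induction hypothesis supplies for $G$ and $c^1,\dots,c^m$. We claim that $h_G\circ E_G$ is a nonzero rational function.

Otherwise, evaluating it at $y+\varepsilon u$ and letting $\varepsilon\downarrow0$ gives $h_G(y-d_G(y))=0$ for all $y\in\mathrm{ri}\,G$. The derivative of $d_G$ at $y^*$ is $-I$, so $y\mapsto y-d_G(y)$ has derivative $2I$ there. Its image therefore has interior in $\mathrm{aff}\,G$. This forces $h_G=0$, a contradiction.

Let $h$ be the product of the numerators and denominators of all the functions $\delta_i$, $\delta_i-\delta_j$, and $h_G\circ E_G$. Suppose $h(v^0)\ne0$. Then $d(v^0)\neq0$, so the Newton ray leaves the bounded set $P$. Its exit point cannot lie on two facets, since this would give $\delta_i(v^0)=\delta_j(v^0)$. The exit point is therefore $E_G(v^0)\in\mathrm{ri}\,G$ for some facet $G$. It is regular in $G$ because $h_G$ does not vanish there. □

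**Proof of Lemma 3:** We keep the iterates in the form $v^k=w^k+\varepsilon u^k$ with $w^k\in\mathrm{aff}\,G_k$. The following method has parameters $u\in\mathbb{R}^m$ and $\varepsilon$. In it, $p^k$ and $q^k$ denote the maps of Lemma 1 for $G_k$ and $c^k$, evaluated at $(w^k,u^k,\varepsilon)$.

> **Steering Method**
>
> **Step 1.** Compute the boundary walk from $v^0$, and set $\gamma_k:=\prod_{j<k}(1+\beta_j)$.
>
> **Step 2.** Set $w^0:=v^0-\varepsilon u$ and $u^0:=u$.
>
> **Step 3.** For $k=0,\dots,m-1$, fix $i\in J(G_{k+1})\setminus J(G_k)$ and set
> $$\alpha_k:=\frac{s_i(w^k)}{a_i^Tp^k},\qquad w^{k+1}:=w^k+\alpha_kp^k,\qquad u^{k+1}:=(1+\alpha_k)u^k+\varepsilon\alpha_kq^k .$$
>
> **Step 4.** Set $\alpha_m:=1/(\gamma_m\varepsilon)$.

Let $\hat u:=\hat v-y^m$. For $i\in J(G_m)$ we have $-a_i^T\hat u=s_i(\hat v)>0$. Since $J(G_k)\subset J(G_m)$, every $u$ near $\hat u$ satisfies the hypothesis of Lemma 1 for every $G_k$.

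We claim that the quantities in Steps 2 and 3 are smooth functions of $(u,\varepsilon)$ near $(\hat u,0)$, that $w^k\in\mathrm{aff}\,G_k$, and that at $\varepsilon=0$

$$w^k=y^k,\qquad u^k=\gamma_ku,\qquad\alpha_k=\beta_k.\tag{5}$$

The assertions about $w^0$ and $u^0$ are clear. Suppose they hold for $w^k$ and $u^k$. By Lemma 1, $p^k$ and $q^k$ are smooth, and $p^k=d_{G_k}(y^k)$ at $\varepsilon=0$. The index $i$ of Step 3 has $s_i(y^k)>0=s_i(y^{k+1})$. Thus $a_i^Tp^k>0$ and $\alpha_k=\beta_k$ at $\varepsilon=0$. This gives smoothness and (5) for $w^{k+1}$ and $u^{k+1}$. By regularity,

$$\mathrm{aff}\,G_{k+1}=\mathrm{aff}\,G_k\cap\{s_i=0\},$$

and this set contains $w^{k+1}$. The claim follows.

Now let $\varepsilon>0$ be small and $u$ near $\hat u$. For $i\in J(G_k)$ we have $s_i(v^k)=-\varepsilon a_i^Tu^k>0$, and every other slack is close to $s_i(y^k)>0$. Thus $v^k\in\mathrm{int}\,P$. For $k<m$ we also have $\alpha_k>0$, and Lemma 1 gives

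$$v^k+\alpha_kd(v^k)=w^k+\varepsilon u^k+\alpha_k(p^k+\varepsilon u^k+\varepsilon^2q^k)=v^{k+1}.$$

Since $G_m$ is a vertex, $w^m=y^m$ and $p^m=0$. The last step therefore leads to

$$v^{m+1}=\Phi(u,\varepsilon):=y^m+\varepsilon u^m+\frac{u^m+\varepsilon q^m}{\gamma_m}.\tag{6}$$

The map $\Phi$ is smooth near $(\hat u,0)$, and $\Phi(u,0)=y^m+u$ by (5). The implicit function theorem gives $u(\varepsilon)\to\hat u$ with $\Phi(u(\varepsilon),\varepsilon)=\hat v$ for all small $\varepsilon$. Finally, $v^k\to y^k$ for $k\le m$ as $\varepsilon\downarrow0$. □

### 3.2. Monotone Sequences for Linear Optimization

If the barrier parameter may change between steps, the sequence can also be made monotone in the objective.

**Corollary 2.** *Under Assumption 1, suppose that $b^Tv$ is not constant on any edge of $P$. For almost every $v^0\in\mathrm{int}\,P$ and every $\eta>0$, there are parameters $\mu_k>0$ and a Newton sequence of at most $m+1$ steps, with $c^k=b/\mu_k$, along which $b^Tv$ strictly decreases to within $\eta$ of its minimum.*

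*Proof.* By Lemma 2, almost every $v^0$ is regular simultaneously for all choices $c^k=j_kb$ with positive integers $j_k$. Choose $j_0,\dots,j_{m-1}$ in turn. Since $b^Tv$ is not constant on $G_k$, we have $b^Td_{G_k}(y^k)<0$ when $j_k$ is large. Thus $b^Ty^0>\dots>b^Ty^m$.

If $y^m$ is optimal, apply Lemma 3 with any $\hat v$ and stop at $v^m$. Otherwise apply it with an $\eta$-optimal interior point $\hat v$ satisfying $b^T\hat v<b^Ty^m$. □

## 4. Invariant Sets and Arbitrary Starting Points

Theorem 2 cannot hold for every starting point. For example, every Newton sequence from the analytic center is constant when $c=0$, and a symmetry of $f$ can confine the iterates to a subspace. We show that affine subspaces are the only obstruction.

*Remark 2.* We use the following facts about real algebraic sets; for (i) and (ii) see [7, Section 2.8].

(i) A semialgebraic set has the same dimension as its Zariski closure. Dimension is preserved by semialgebraic bijections and is additive on products. The dimension of a finite union is the largest dimension of its members.

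(ii) Every algebraic set is the union of finitely many maximal irreducible algebraic subsets, its components. A proper algebraic subset of an irreducible set has smaller dimension.

(iii) If $U$ is Zariski dense in an irreducible algebraic set and $\phi$ is a rational map defined on $U$, then the Zariski closure of $\phi(U)$ is irreducible. Indeed, if $g_1g_2$ vanishes on $\phi(U)$, then the numerator of $g_1\circ\phi$ or of $g_2\circ\phi$ vanishes on $U$.

Call an irreducible algebraic set $V\subset\mathbb{R}^m$ *invariant* if $V\cap\mathrm{int}\,P$ is Zariski dense in $V$ and

$$v+\alpha d(v)\in V\qquad\text{for all }v\in V\cap\mathrm{int}\,P\text{ and }\alpha\in\mathbb{R}.\tag{7}$$

Let $R_k$ be the set of end points of $k$-step Newton sequences from $v^0$, and let $V_k$ be its Zariski closure. Theorem 1 rests on two lemmas.

**Lemma 4.** *$V_k$ is invariant for some $k\le m$.*

**Lemma 5.** *Every invariant set is an affine subspace containing $v^*$.*

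**Proof of Theorem 1:** By the lemmas, for some $k\le m$ the set $V=V_k$ is an affine subspace that contains $v^*$ and satisfies (7). If $V$ is a point, then $v^0=v^*$ and we are done.

Otherwise restrict $f$ to the polytope $P\cap V$, whose relative interior is $V\cap\mathrm{int}\,P$. At each such point $d(v)$ is parallel to $V$, by (7). It therefore also minimizes the quadratic model of $f$ within $V$, and so it is the Newton direction of the restriction.

Let $h$ be the nonzero polynomial on $V$ that Theorem 2 supplies for the restriction. Since $R_k$ is Zariski dense in $V$, some $v^k\in R_k$ has $h(v^k)\ne0$. From $v^k$, a further $\dim V+1$ steps reach $v^*$. The total is at most $2m+1$. □

**Proof of Lemma 4:** The admissible step lengths $(\alpha_0,\dots,\alpha_{k-1})$ form a nonempty open subset of $\mathbb{R}^k$, on which the end point is a rational function. By Remark 2(iii), $V_k$ is irreducible. Letting the last step length tend to zero shows that $V_k\subset V_{k+1}$. Each strict inclusion raises the dimension, so $V_k=V_{k+1}$ for some $k\le m$.

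Let $g$ be a polynomial vanishing on this $V_k$. Then $g(v+\alpha d(v))$ is a polynomial in $\alpha$. Its coefficients are rational in $v$, with denominators that do not vanish on $\mathrm{int}\,P$. For $v\in R_k$ it vanishes for all small $\alpha>0$, so the numerators of the coefficients vanish on $R_k$. They therefore vanish on $V_k$, which proves (7). The density condition holds because $R_k\subset\mathrm{int}\,P$. □

**Proof of Lemma 5:** Let $U:=V\cap\mathrm{int}\,P$ and $k:=\dim V=\dim U$. We first show that $V$ is a cone with apex $v^*$.

For $v\in U$ and $t\ge0$, define $v(t)$ by

$$\nabla f(v(t))=e^{-t}\,\nabla f(v).$$

Then $v'(t)=d(v(t))$, and $v(t)\to v^*$ as $t\to\infty$. On any bounded time interval, the Euler approximations of this differential equation stay in $\mathrm{int}\,P$ for small step sizes and converge to $v(t)$. They lie in $V$ by (7). Since $V$ is closed, $v(t)\in U$.

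Put $T(v):=H(v^*)^{-1}\nabla f(v)$. For every real $\lambda$, (7) shows that $V$ contains

$$v(t)-\lambda e^td(v(t))=v(t)+\lambda H(v(t))^{-1}\nabla f(v).$$

Letting $t\to\infty$ gives $v^*+\lambda T(v)\in V$. The map $T$ is rational and injective on $U$, so $v^*+T(U)$ has dimension $k$. By Remark 2 it is Zariski dense in $V$. The map $y\mapsto v^*+\lambda(y-v^*)$ sends this dense subset into $V$, and hence

$$v^*+\lambda(y-v^*)\in V\qquad\text{for all }y\in V\text{ and }\lambda\in\mathbb{R}.\tag{8}$$

We now use induction on $k$, over all pairs $(P,f)$. If $k=0$, then $V=\{v^*\}$.

Let $k\ge1$. By (8), $U\setminus\{v^*\}$ is in semialgebraic bijection with $(V\cap\partial P)\times(0,1)$. Thus some proper face $G$ has $\dim(V\cap\mathrm{ri}\,G)=k-1$. The algebraic set $Z:=V\cap\mathrm{aff}\,G$ omits $v^*$, so $\dim Z\le k-1$. Choose a component $W$ of $Z$ with $\dim(W\cap\mathrm{ri}\,G)=k-1$. Then $\dim W=k-1$, and $W\cap\mathrm{ri}\,G$ is Zariski dense in $W$.

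We claim that $W$ is invariant for $(G,f_G)$. Let $y\in W\cap\mathrm{ri}\,G$. By (8), the points $y+\varepsilon(v^*-y)$ lie in $U$ for $0<\varepsilon<1$. By Lemma 1, their Newton directions tend to $d_G(y)$ as $\varepsilon\downarrow0$. Passing to the limit in (7) gives $y+\alpha d_G(y)\in Z$ for every $\alpha$.

The Zariski closure of all these points is irreducible, by Remark 2(iii) applied to $(W\cap\mathrm{ri}\,G)\times\mathbb{R}$. It contains $W$ and lies in $Z$. Since $W$ is a component of $Z$, this closure equals $W$, proving the claim.

By induction, $W$ is an affine subspace. By (8), the closed set $V$ contains the affine hull of $W\cup\{v^*\}$, which has dimension $k$. Remark 2(ii) shows that $V$ equals this hull. □

## 5. Re-normalizing and Restarting the Central Path

A more conventional use of projective pre-conditioning is to follow the central path for a while, re-normalize, and start a new path. We show that such methods need exponentially many steps in the worst case.

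The method of [5] for the normalization $\hat s=s(\hat v)$ maximizes $\sum_i\ln x_i+\eta\theta$ subject to $Ax+\frac{\theta}{n}A(1/\hat s)=0$ and $\hat s^Tx=1$. The optimality conditions show that $1/x$ is a positive multiple of a slack vector $s(v)$, with $A(1/s(v))$ proportional to $A(1/\hat s)$. Allowing weights $\omega_i\ge1$, we accordingly define the *central path from $\hat v$* by

$$\sum_i\frac{\omega_ia_i}{s_i(v)}=\tau\sum_i\frac{\omega_ia_i}{s_i(\hat v)},\qquad0<\tau\le1.\tag{9}$$

As in [1–3], we describe neighborhoods of the path through coordinatewise bounds on the slacks. Let $\rho(v',v):=\max_i s_i(v')/s_i(v)$. For $\Gamma\ge1$, let $N_\Gamma(\hat v)$ be the set of $v\in\mathrm{int}\,P$ for which some $\lambda\ge1$ satisfies

$$\rho(v,\hat v)\le\Gamma\lambda,\qquad\quad\rho(v',v)\le\Gamma\max\{1,\ \rho(v',\hat v)/\lambda\}\quad\text{for all }v'\in P.\tag{10}$$

**Proposition 2.** *Let $\hat v,v^0\in\mathrm{int}\,P$.*

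*(i) If $s(\hat v)/\Gamma\le s(v)\le\Gamma s(\hat v)$, then $v\in N_\Gamma(\hat v)$.*

*(ii) The path (9) lies in $N_{2\Omega}(\hat v)$, where $\Omega:=\sum_i\omega_i$.*

*(iii) If $\hat v\in N_{\Gamma_1}(v^0)$ and $v\in N_{\Gamma_2}(\hat v)$, then $v\in N_{\Gamma_1\Gamma_2}(v^0)$.*

*Proof.* For (i), take $\lambda=1$. For (iii), multiply the two values of $\lambda$ and combine the inequalities (10).

For (ii), write $s,s',\hat s$ for the slacks of $v,v',\hat v$. Taking the inner product of (9) with $v-v'$ gives

$$\sum_i\omega_i\frac{s_i'}{s_i}+\tau\sum_i\omega_i\frac{s_i}{\hat s_i}=\Omega+\tau\sum_i\omega_i\frac{s_i'}{\hat s_i}.$$

Hence $\rho(v',v)\le\Omega(1+\tau\rho(v',\hat v))$. Choosing $v'=\hat v$ also gives $\tau\rho(v,\hat v)\le2\Omega$. Take $\lambda=1/\tau$. □

Call $v^0,\dots,v^K$ a *restarted sequence of width $\Gamma$* if each segment $[v^k,v^{k+1}]$ lies in $N_\Gamma(v^j)$ for some $j\le k$. By Proposition 2, for large $\Gamma$ this permits arbitrarily long segments near a central path, restarts with new bounded weights, and any re-normalization that changes each slack by a bounded factor.

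**Theorem 3.** *For every integer $r\ge1$ and every $\Gamma\ge1$, there is a normalized system with $m=2r+1$ and $n=5r+2$, satisfying Assumption 1, with the following property. Every restarted sequence of width $\Gamma$ with $v^0=0$ and $\mathrm{sym}(v^K,P)\ge1/\Gamma$ has $K\ge2^r$.*

*Proof.* We use a version of the recurrence of [1]. Let $R=2^r$ and $e_j=2^{r-j}$, and let $t$ be large. The variables are $z,p_1,q_1,\dots,p_r,q_r$, and we put $p_0:=z$ and $q_0:=1$. The polytope is defined by $0\le z\le t^R$ and, for $j=1,\dots,r$,

$$0\le p_j\le t^{e_j}p_{j-1},\qquad p_j\le t^{e_j}q_{j-1},\qquad0\le q_j\le p_{j-1}+q_{j-1}.$$

Below, $\lesssim$ hides factors depending only on $r$ and $\Gamma$, and $o(1)$ refers to $t\to\infty$.

Define 1-Lipschitz functions of $\xi$ by $\phi_0=\xi$, $\psi_0=0$, and

$$\phi_j=e_j+\min\{\phi_{j-1},\psi_{j-1}\},\qquad\psi_j=\max\{\phi_{j-1},\psi_{j-1}\}.$$

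Their difference $D_j:=\phi_j-\psi_j$ satisfies $D_j=e_j-|D_{j-1}|$. Thus $D_r$ is 1-Lipschitz, and it takes the values $-1$ and $+1$ alternately at $\xi=-R,-R+2,\dots,R$.

For $|\xi|\le R$, let $v(\xi)$ have coordinates

$$z=t^\xi/2,\qquad p_j=2^{-j-1}t^{\phi_j(\xi)},\qquad q_j=2^{-j-1}t^{\psi_j(\xi)}.$$

Each variable is at most half of each of its upper bounds. Hence $v(\xi)$ is interior, and each slack is within constant factors of $t^{g(\xi)}$ for some 1-Lipschitz function $g$. Take $v^0:=v(-R)$; translating it to the origin puts $P$ in the form (2). Then $\rho(v(\xi),v^0)\lesssim t^{\xi+R}$.

Suppose $K<R$. By Proposition 2(iii), the whole polygonal trajectory lies in $N_{\Gamma^R}(v^0)$. Let $v$ be a point on it, take $\lambda$ as in (10), and put $\xi:=\min\{R,\ \log_t\lambda-R\}$.

The first inequality of (10), together with $z\le t^R$, gives $z\lesssim t^\xi$. The constraints then give $p_r\lesssim t^{\phi_r(\xi)}$ and $q_r\lesssim t^{\psi_r(\xi)}$. The second inequality of (10), with $v'=v(\xi)$, gives the three reverse bounds. Consequently, uniformly along the trajectory,

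$$\log_t(p_r/q_r)=D_r(\log_tz)+o(1).$$

The trajectory starts at $z=t^{-R}/2$. The symmetry condition gives $v^K-(v(R)-v^K)/\Gamma\in P$, so it ends with $z\gtrsim t^R$. By continuity and the last display, for large $t$ it contains $R+1$ successive points at which $p_r/q_r$ is alternately below and above 1. A ratio of positive affine functions is monotone on a segment. There are therefore at least $R$ segments, a contradiction. □

## 6. Summary/Conclusions/Other Matters

On the polytopes of Theorem 3, restarted path following needs at least $2^r$ segments to find a good pre-conditioner. By Theorem 1, at most $4r+3$ ordinary Newton steps reach the exact analytic center. Thus the exponential lower bounds for path following cannot be extended to the primal Newton method with unrestricted step lengths.

### 6.1. Choosing the Step Lengths

We have not given a strongly polynomial algorithm. The Steering Method uses the target point, and it encodes that point in the small gaps that the first $m$ steps leave to the boundary. Moreover, Theorem 1 is purely existential.

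For regular starting points, the Appendix shows that finding the target is the only obstacle. In particular, suppose that linear programs can be solved in a number of real arithmetic operations polynomial in $n$, as Smale's ninth problem asks [11]. Then a step-length rule of polynomial arithmetic cost brings Newton's method within any tolerance of the optimum in $m+1$ steps, from almost every start. The corresponding implication for the simplex method would require a polynomial diameter bound, and the classical bound there is quasi-polynomial [8].

### 6.2. Related Questions

Our sequences pass very close to the boundary, where the barrier is large. We do not know whether a strongly polynomial number of steps suffices if every step must decrease $f$, or must stop at a fixed fraction of the distance to the boundary. We also leave open the cases of primal-dual Newton directions, of unbounded $P$, and of the non-polyhedral cones treated in [5].

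## Appendix: The Arithmetic Cost of the Steering Method

**Proposition 3.** *Given a regular point $v^0$, a target $\hat v\in\mathrm{int}\,P$, and $\eta>0$, one can compute a Newton sequence with $\|v^{m+1}-\hat v\|_\infty\le\eta$ using a number of real arithmetic operations and comparisons polynomial in $n$.*

We make no claim about the bit size of the numbers involved.

*Proof.* The boundary walk requires $m$ linear solves and ratio tests. Fix $u=\hat v-y^m$. Solve the systems (4) by Gaussian elimination, with the pivots chosen at $\varepsilon=0$. Steps 2 and 3 and formula (6) then form a straight-line program of polynomial length in the single input $\varepsilon$. None of its divisors vanishes at $\varepsilon=0$.

For each intermediate value $g$, we compute $K_g>0$ such that

$$|g(\varepsilon)-g(0)|\le K_g\varepsilon\qquad\text{for }0\le\varepsilon\le\varepsilon_0 .$$

Start with $\varepsilon_0=1$, and with $K_g=1$ for the input and the constants. Then use the rules

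$$K_{a\pm b}=K_a+K_b,\qquad K_{ab}=|a(0)|K_b+|b(0)|K_a+K_aK_b,\qquad K_{1/a}=2K_a/a(0)^2 .$$

At each reciprocal, reduce $\varepsilon_0$ to at most $|a(0)|/(2K_a)$.

Include among the outputs the numbers $\alpha_k$ for $k<m$, the numbers $-a_i^Tu^k$ for $i\in J(G_k)$, the slacks $s_i(v^k)$ for $i\notin J(G_k)$, and the slacks of $\Phi$. All are positive at $\varepsilon=0$, and $\Phi(u,0)=\hat v$.

Choose $\varepsilon\in(0,\varepsilon_0]$ no larger than $g(0)/(2K_g)$ for each of these outputs $g$, and no larger than $\eta/K_g$ for each coordinate $g$ of $\Phi$. The step lengths and all slacks are then positive, and $\|v^{m+1}-\hat v\|_\infty\le\eta$. □
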